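# Independence of Normal Modes in Random Matrix Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normal modes of a random matrix spectrum are statistically independent in the harmonic approximation. We ask how many of them are independent under the exact distribution of the eigenvalues. We treat the Gaussian ensembles of $N$ eigenvalues with any index $\beta\ge1$, which may depend on $N$. As $N\to\infty$, the joint law of the $K$ softest amplitudes approaches a product law in total variation if and only if $K^3/(\beta^2N)\to0$, and the product law can then be taken to be Gaussian. When this ratio tends to infinity, the joint law becomes singular with respect to every product law. For the orthogonal, unitary, and symplectic ensembles, the threshold therefore lies at $K$ of order $N^{1/3}$.

## 1 Introduction

The eigenvalues of a Gaussian random matrix are distributed like charges on a line at inverse temperature $\beta$ [1]. Andersen, Jackson, and Pedersen [2] expanded the energy of these charges to second order about its minimum and described spectral fluctuations by the resulting normal modes. The stiffness of the $k$-th mode is proportional to $k$, a property of Hermite zeros which goes back to Calogero and collaborators [3]. Normal modes have since been used to analyse and unfold spectra [4]. One of their attractions, stressed in [2], is that the quadratic approximation makes their amplitudes independent. Neighbouring eigenvalues, however, are far from harmonic at the classical values of $\beta$, and it is not clear how much of this independence is real.

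Two limits are understood. For fixed $N$ and $\beta\to\infty$, the quadratic approximation becomes exact [5, 6]. The resulting Gaussian law has been studied further in [6, 7, 8]. For fixed $\beta$ and $N\to\infty$, a fixed number of Chebyshev linear statistics, whose linearisations are the soft modes, become independent Gaussian variables [9]. Rates for linear statistics are known in Wasserstein distance [10] and, for fixed test functions, in total variation [11]. The closest result of which we are aware for a growing number of variables concerns the traces of Haar unitary matrices, where a total variation approximation holds for up to about $\sqrt N$ traces [12]. These results do not say where independence ends.

In this paper we locate that point for the normal modes, for all $\beta\ge1$ at once. It lies at a mode number of order $(\beta^2N)^{1/3}$, and the dependence which appears there can be detected at the edges of the spectrum.

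## 2 Normal Mode Amplitudes for the Gaussian Ensembles

Let $\beta\ge1$, and let $x_1>x_2>\dots>x_N$ have a density proportional to

$$
\exp(-\beta W(x)),\qquad W(x)=\frac12\sum_i x_i^2-\sum_{i<j}\ln(x_i-x_j). \tag{1}
$$

The variables of [2] are $x_i/\sqrt N$. We write $\langle\cdot\rangle$ for the ensemble average.

The minimum of $W$ is at the zeros $z_1>\dots>z_N$ of the Hermite polynomial $H_N$. The Hessian $A=W''(z)$ has eigenvalues $k=1,\dots,N$ [2, 3]. Its orthonormal eigenvectors are $\phi_k(i)=q_k(z_i)$, where the polynomial $q_k$ has degree $k-1$ and [6]

$$
t\,q_k(t)=b_kq_{k+1}(t)+b_{k-1}q_{k-1}(t),\qquad b_k=\sqrt{(N-k)/2}, \tag{2}
$$

for $1\le k<N$, with $q_0=0$ and $q_1=N^{-1/2}$. In particular, $Az=2z$. The amplitudes of the modes are

$$
\xi_k=\sqrt{\beta k}\ \phi_k\cdot(x-\langle x\rangle). \tag{3}
$$

In the harmonic approximation they are independent standard Gaussian variables. The choice of centring has no effect on independence.

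Let $\mu_K$ be the exact joint law of $\xi_1,\dots,\xi_K$, and let $\gamma_K$ be the standard Gaussian law on $\mathbb R^K$. The total variation distance $d_{\rm TV}$ between two laws is the largest difference between the probabilities which they give to an event. We measure dependence by

$$
\Delta=\inf_\pi d_{\rm TV}(\mu_K,\pi),
$$

where $\pi$ runs over all laws with independent coordinates, Gaussian or not. We also use $\tilde\Delta=d_{\rm TV}(\mu_K,\tilde\mu_K)$, where $\tilde\mu_K$ is the product of the joint law of the even-numbered amplitudes and that of the odd-numbered amplitudes. Finally, set

$$
\nu=\left(\frac{K^3}{N}\right)^{1/2},\qquad \tau=\frac{\nu}{\beta}. \tag{4}
$$

**Theorem.** *Let $\beta\ge1$ and $1\le K\le N$. In (b) and (c), $N\to\infty$, and both $\beta$ and $K$ may depend on $N$.*

*(a) There is an absolute constant $C$ such that*

$$
\Delta\le d_{\rm TV}(\mu_K,\gamma_K)\le C\sqrt\tau. \tag{5}
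$$

*(b) If $\liminf\tau>0$, then $\liminf\Delta>0$.*

*(c) If $\tau\to\infty$, then $\Delta\to1$ and $\tilde\Delta\to1$.*

Thus $\Delta\to0$ exactly when $K=o((\beta^2N)^{1/3})$. Sections 3 to 6 contain the estimates which we need. Part (a) is proved in section 7, and parts (b) and (c) in sections 8 and 9.

## 3 The Anharmonic Force

Unless otherwise stated, $c$ and $C$ denote positive constants independent of $N$, $K$, and $\beta$, and $\asymp$ denotes equality up to such factors. We write $\|\cdot\|_p$ for the $L^p$ norm in the ensemble.

Put $y_i=2N-z_i^2$, $d_i=z_i-z_{i+1}$, and $\hat\imath=\min(i,N+1-i)$. We use the classical relations [3, 13]

$$
y_i\asymp N^{1/3}\,\hat\imath^{\,2/3},\qquad d_i\asymp y_i^{-1/2},\qquad A_{ii}=\frac{1+y_i}{3}, \tag{6}
$$

and the fact that the $d_i$ decrease from the edge towards the centre.

We also use that the counting function of the zeros differs by at most $C$ from that of the semicircle density $\pi^{-1}\sqrt{2N-t^2}$. To see this, put $\omega=\sqrt{2N+1-t^2}$. Since $\omega^{-1/2}$ is convex, Sturm comparison with $\omega^{-1/2}\sin\int\omega$ places a zero of $H_N$ in every interval on which $\int\omega\ge\pi$. The total integral of $\omega$ is $\pi(N+\frac12)$, and the claim follows.

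We call a pair $e=(i,j)$ with $i<j$ a bond. For $v\in\mathbb R^N$, define

$$
v[e]=\frac{v_i-v_j}{z_i-z_j},\qquad r_e=x[e],\qquad \psi_e=\psi(r_e),\qquad \psi(r)=\frac{(r-1)^2}{r}. \tag{7}
$$

For $e=(j,j+1)$ we write $r_j$ and $\psi_j$. The quantity $v[e]$ is the average of its nearest-neighbour values between $i$ and $j$, with weights $d_i,\dots,d_{j-1}$. The Hessians at $x$ and at $z$ are given by

$$
v\cdot W''(x)v=|v|^2+\sum_e\frac{v[e]^2}{r_e^2},\qquad
\|v\|_A^2\equiv v\cdot Av=|v|^2+\sum_e v[e]^2. \tag{8}
$$

We have $v\cdot\nabla W=v\cdot x-\sum_e v[e]/r_e$, and this vanishes at $x=z$. Subtraction gives the exact identity

$$
v\cdot\nabla W(x)=v\cdot A(x-z)-\sum_e v[e]\,\psi_e. \tag{9}
$$

The density (1) vanishes when two eigenvalues meet, so we may integrate by parts. In particular, $\langle\nabla W\rangle=0$. The mean displacement $\delta=\langle x\rangle-z$ therefore satisfies

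$$
(Av)\cdot\delta=\sum_e v[e]\,\langle\psi_e\rangle. \tag{10}
$$

Introduce

$$
X_v=\sqrt\beta\ v\cdot A(x-\langle x\rangle),\qquad
Y_v=\sqrt\beta\sum_e v[e](\psi_e-\langle\psi_e\rangle),\qquad
\partial_v=\beta^{-1/2}\,v\cdot\nabla. \tag{11}
$$

Then $\partial_vX_w=v\cdot Aw$, and $X_v=\xi_k$ when $v=\phi_k/\sqrt k$. Integration by parts and (9) give

$$
\langle X_vF\rangle=\langle\partial_vF\rangle+\langle Y_vF\rangle. \tag{12}
$$

Without its last term, this would be the identity which characterises the Gaussian law.

The density (1) is log-concave, and we need two consequences of this. First, if $F$ is a polynomial of degree at most two, then [14]

$$
\|F\|_p\le C_p\|F\|_1, \tag{13}
$$

with $C_p\le Cp$ when $F$ is affine. Second, the Brascamp–Lieb inequality [15] states that $\beta\,{\rm Var}\,F\le\langle\nabla F\cdot(W'')^{-1}\nabla F\rangle$. By (8) and the Cauchy–Schwarz inequality, it implies

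$$
\beta\,{\rm Var}\,F\le\Big\langle|u|^2+\sum_e h_e^2r_e^2\Big\rangle
\quad\text{whenever}\quad
\nabla F=u(x)+\sum_e h_e(x)\nabla r_e. \tag{14}
$$

When $F$ involves the $\psi_e$, we combine this with $(r\psi')^2=\psi(\psi+4)$.

## 4 Equipartition near the Edge

The quantity $\psi_e$ measures the elastic energy of a bond. We now show that the first $n$ eigenvalues hold at most a constant times their thermal share of this energy:

$$
\sum_{i<j\le n}\langle\psi_{(i,j)}\rangle\le\frac{Cn}{\beta},\qquad 1\le n\le N. \tag{15}
$$

The starting point is a bound on moments,

$$
\Big\langle\sum_i x_i^{2p}\Big\rangle-\sum_i z_i^{2p}\le\frac C\beta\,(2N)^p,\qquad 1\le p\le P_0\equiv\lceil N^{2/3}\rceil. \tag{16}
$$

The $x_i$ are the eigenvalues of a symmetric tridiagonal matrix with independent entries [16]. Its diagonal entries are centred Gaussian with variance $1/\beta$. Its off-diagonal entries are $\chi_{k\beta}/\sqrt{2\beta}$ for $1\le k<N$, with $2l$-th moments $\prod_{s=0}^{l-1}(k/2+s/\beta)$. Only even powers of these entries occur in a trace. Hence $\langle\sum x_i^{2p}\rangle$ is a polynomial in $1/\beta$ with non-negative coefficients and constant term $\sum z_i^{2p}$. It therefore suffices to prove (16) for $\beta=1$.

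For $\beta=1$, the mean counting function differs from that of the semicircle by at most $C$ [17]. It thus differs from that of the $z_i$ by at most $C$. Moreover, $\langle\sum_i(x_i^2/2N)^{P_0}\rangle\le C$ [18]. With $u=t^2/2N$, we have $u^p\le\min(u,1)^p+u^{P_0}$. The first term on the right has total variation $2$ as a function of $t$ and equals $u^p$ at each $z_i$. This proves (16).

Next we show that the partial sums $S_i=\delta_1+\dots+\delta_i$ are non-negative. Suppose that the components of $Av$ are non-increasing. Let $\lambda$ be the smallest nearest-neighbour value of $v[e]$, attained at $(j,j+1)$. The vector $v'=v-\lambda z$ is non-increasing, and $v'_j=v'_{j+1}$. Hence

$$
(Av')_j-(Av')_{j+1}=\sum_{i\ne j,j+1}(v'_j-v'_i)\left[\frac1{(z_j-z_i)^2}-\frac1{(z_{j+1}-z_i)^2}\right]\le0,
$$

because each term is non-positive. Since $Az=2z$, we obtain $0\le(Av)_j-(Av)_{j+1}\le2\lambda d_j$. Thus $v[e]\ge0$ for every bond. The choice $Av=(1,\dots,1,0,\dots,0)$ in (10) now gives $S_i\ge0$. By symmetry, $S_N=0$.

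Let $S(t)=S_i$ for $z_{i+1}<t<z_i$, and $S(t)=0$ outside $[z_N,z_1]$. Summation by parts gives

$$
\sum_i g(z_i)\,\delta_i=\int g'(t)S(t)\,dt. \tag{17}
$$

By convexity, the left side of (16) is at least $2p\sum z_i^{2p-1}\delta_i$. With (17), this yields $\int p^2u^{p-1}S\,dt\le CN/\beta$.

Set $P=\lceil(N/n)^{2/3}\rceil$, $h=\sqrt{2N}/P$, and $w=\sqrt{2N}+h$. For $0\le u\le1$,

$$
\sum_{p=1}^P p^2u^{p-1}\ge c\,(1-u+1/P)^{-3},\qquad w-t\ge\tfrac12\sqrt{2N}\,(1-u+1/P).
$$

Summation over $p\le P$ therefore leads to

$$
\int\frac{S(t)}{(w-t)^3}\,dt\le\frac C{\beta h}. \tag{18}
$$

We apply (10) to the vector $f_i=1/(w-z_i)$, for which $f[e]=f_if_j$. Put $s=\sum f_i$. The equilibrium condition $\sum_{j\ne i}(z_i-z_j)^{-1}=z_i$ gives

$$
(Af)_i=g(z_i),\qquad g(t)=\frac{w-s}{(w-t)^2}+\frac1{(w-t)^3}.
$$

Since $s=H_N'(w)/H_N(w)$, Hermite's equation reads $(w-s)^2=w^2-2N+\sum f_i^2$. By (6),

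$$
h\asymp N^{-1/6}n^{2/3},\qquad w-z_i\asymp N^{-1/6}(n+i)^{2/3}.
$$

Hence $w^2-2N\le Cn^2/h^2$ and $\sum f_i^2\le Cn/h^2$. It follows that $|w-s|\le Cn/h$, and that $g'(t)\le C(n/h)(w-t)^{-3}$ on the support of $S$. Equations (10), (17), and (18) now give

$$
\sum_{i<j}f_if_j\langle\psi_{(i,j)}\rangle\le\frac{Cn}{\beta h^2}.
$$

All terms are non-negative, and $f_i\ge c/h$ for $i\le n$. This proves (15).

## 5 The Size of Individual Gaps

The bound (15) controls the bonds on average. We shall also need

$$
\langle r_e\rangle\asymp1\qquad\text{for every bond } e. \tag{19}
$$

In the bulk and at fixed $\beta$, such a bound is given in [19]. To reach the edge, uniformly in $\beta$, we use the monotonicity of gaps under Dyson's Brownian motion, a device employed by Tsai [20].

Let $G(a,b)$ be the mean of $x_a-x_{a+1}$ in the ensemble with $a+b$ eigenvalues. It is symmetric in $a$ and $b$, and we claim that it is non-increasing in each. For $\beta\ge1$, the diffusion $dx_i=\sqrt{2/\beta}\,dB_i-\partial_iW\,dt$ has a unique strong solution without collisions [21]. Its law converges to (1), since $W$ is uniformly convex. The gap $g=x_a-x_{a+1}$ has drift

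$$
-g+\frac2g-\sum_{i\ne a,a+1}\frac{g}{(x_a-x_i)(x_{a+1}-x_i)}. \tag{20}
$$

This increases with each of the other gaps, and it increases strictly when the last eigenvalue is removed.

Run the systems with $N$ and $N+1$ eigenvalues with the same $B_1,\dots,B_N$. Start each gap of the smaller system above the corresponding gap of the larger. The differences of corresponding gaps are continuously differentiable in time. At the first time that one of them vanished, its derivative would be strictly positive by (20), which is impossible. The ordering therefore persists, and the claim follows as $t\to\infty$.

Let $a\le b$ and $N=a+b$, and put $l=\lceil a/2\rceil$. Monotonicity gives

$$
G(a,b)\le G(j,l+b-j)\quad(l\le j\le a),\qquad
G(a,b)\ge G(j,2a+b-j)\quad(a\le j\le2a).
$$

Apply (15) to the ensembles of sizes $l+b$ and $2a+b$. Each of the two ranges contains an index $j$ with $\langle\psi_j\rangle\le C$. Since $\psi$ is convex, $\langle r_j\rangle\asymp1$ for this index. By (6), the corresponding Hermite gaps are of order $N^{-1/6}a^{-1/3}$. Thus $G(a,b)\asymp d_a$. This proves (19) for neighbours, and averaging proves it for all bonds.

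Higher moments follow from log-concavity, by a convex-order argument of the kind used for gaps in [19]. The density (1) remains log-concave after division by $(x_i-x_j)^\beta$. By Prékopa's theorem, the density of $r_e$ is therefore $r^\beta$ times a log-concave function. It can exceed the gamma density with shape $\beta+1$ and the same mean only on an interval. Convex functions thus have smaller averages than under that gamma law [22]. In particular, for $0<p<\beta+1$,

$$
\langle r_e^{-p}\rangle\le\langle r_e\rangle^{-p}\,(\beta+1)^p\,\frac{\Gamma(\beta+1-p)}{\Gamma(\beta+1)}.
$$

We also have $\langle|r_e-1|\rangle^2\le\langle\psi_e\rangle\langle r_e\rangle$. Together with (13), (19), and Hölder's inequality, these bounds give, for each fixed $p\ge1$,

$$
\begin{gathered}
\|r_e\|_p\le C_p,\qquad \|r_e-1\|_p\le C_p\langle\psi_e\rangle^{1/2},\qquad \langle\psi_e\rangle\le C,\\
\|1/r_e\|_p\le C_p\quad(p\le\beta+\tfrac78),\qquad
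\|\psi_e\|_p\le C_p\langle\psi_e\rangle\quad(p\le\beta+\tfrac34).
\end{gathered} \tag{21}
$$

One consequence is a Poincaré inequality for polynomials $F(\xi_1,\dots,\xi_N)$ of degree at most three:

$$
{\rm Var}\,F\le C\,\langle|\nabla_\xi F|^2\rangle. \tag{22}
$$

Indeed, let $u=\sum_k(\partial F/\partial\xi_k)\,\phi_k/\sqrt k$. Then $\|u\|_A=|\nabla_\xi F|$ and

$$
\nabla F=\sqrt\beta\,Au=\sqrt\beta\,\Big(u+\sum_e u[e]\nabla r_e\Big).
$$

Each $u[e]$ has degree at most two, so $\langle u[e]^2r_e^2\rangle\le C\langle u[e]^2\rangle$ by (13) and (21). Now (14) gives (22). As a special case,

$$
\langle X_v^2\rangle\le C\|v\|_A^2. \tag{23}
$$

## 6 The Strain Carried by the Soft Modes

The first $K$ modes act on a bond through the vector $\sigma_e=(\phi_k[e]/\sqrt k)_{k\le K}$. Its length is the largest value of $v[e]$ for $v$ in the span of these modes with $\|v\|_A=1$. Hence $|\sigma_e|\le1$ by (8). The aim of this section is the bound

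$$
\sum_e|\sigma_e|^{7/4}\langle\psi_e\rangle\le C\tau. \tag{24}
$$

Suppose that $K\le y_i/4$. Let $v_l,\dots,v_K$ solve the recurrence (2) at $t=z_i$, with $v_l=0$. Consider the form

$$
E_k=b_k^2(v_k^2+v_{k+1}^2)-z_ib_kv_kv_{k+1}
=\Big(b_kv_k-\frac{z_i}2v_{k+1}\Big)^2+\frac{y_i-2k}4\,v_{k+1}^2. \tag{25}
$$

The recurrence gives $E_k=E_{k-1}-v_k^2/2$. Thus $E_k\le E_l=b_l^2v_{l+1}^2$, and

$$
|v_k|\le\sqrt{8/y_i}\ b_l|v_{l+1}|. \tag{26}
$$

For $v_k=\phi_k(i)$ we have $l=0$ and $E_0=1/2$. Completing the square in (25) with $v_k$ and $v_{k+1}$ interchanged also gives $|v_{k+1}|\le|v_k|+(N-k)^{-1/2}$. Therefore

$$
|\phi_k(i)|\le2\min\big(y_i^{-1/2},\,kN^{-1/2}\big)\qquad\text{for }k\le y_i/4. \tag{27}
$$

Now let $e=(i,i+1)$, with $K\le\min(y_i,y_{i+1})/4$. The numbers $D_k=\phi_k[e]$ satisfy

$$
b_kD_{k+1}+b_{k-1}D_{k-1}=z_iD_k+\phi_k(i+1),\qquad D_0=D_1=0.
$$

Thus $D_k$ is a sum over $l<k$ of homogeneous solutions with $v_l=0$ and $b_lv_{l+1}=\phi_l(i+1)$. Equations (26) and (27) give $|D_k|\le Ck/y_i$, and so $|\sigma_e|\le CK/y_i$. For larger $K$, the last bound follows from $|\sigma_e|\le1$. Since $K/y_i\asymp(\nu/\hat\imath)^{2/3}$ and $\min(1,s^{2/3})\le s^{3/5}$, every nearest-neighbour bond obeys $|\sigma_e|\le C(\nu/\hat\imath)^{3/5}$.

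For a general bond $e=(i,j)$, define its depth as $n(e)=\min(j,N+1-i)$. We claim that

$$
|\sigma_e|\le C\min\big(1,\nu/n(e)\big)^{3/5}. \tag{28}
$$

By reflection we may assume $n(e)=j$. We must bound the average of $\hat a^{-3/5}$ over $i\le a<j$, with weights comparable to $\hat a^{-1/3}$. If $i\ge j/2$, then $\hat a\ge j/2$ throughout. If $i<j/2$, the weights sum to at least $cj^{2/3}$, while the weighted sum is at most $2\sum_{a\le j}a^{-14/15}\le Cj^{1/15}$. In both cases the average is at most $Cj^{-3/5}$, which proves (28).

By (15) and reflection, the bonds of depth at most $n$ have total mean energy at most $Cn/\beta$. Grouping the depths dyadically, we bound the left side of (24) by

$$
\frac C\beta\sum_{l\ge0}2^l\min(1,\nu/2^l)^{21/20}\le\frac{C\nu}\beta.
$$

This is (24).

## 7 Independence below the Threshold

We now prove (5), for which we may assume $\tau\le1$. Write $\xi=(\xi_1,\dots,\xi_K)$ and

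$$
Y=\sqrt\beta\sum_e\sigma_e(\psi_e-\langle\psi_e\rangle).
$$

By (12), $\langle\xi_kF(\xi)\rangle=\langle\partial_kF(\xi)\rangle+\langle Y_kF(\xi)\rangle$.

We use the semigroup form of Stein's method. Let $h$ be smooth and compactly supported, with $|h|\le1$. Let $h_t$ solve the Ornstein–Uhlenbeck equation $\partial_th_t=\nabla^2h_t-\xi\cdot\nabla h_t$ with $h_0=h$. Mehler's formula gives $|\nabla h_t|\le(\exp(2t)-1)^{-1/2}$ in every dimension, and $h_t\to\int h\,d\gamma_K$. Since $\frac d{dt}\langle h_t(\xi)\rangle=-\langle Y\cdot\nabla h_t(\xi)\rangle$, integration over $t$ yields

$$
\Big|\langle h(\xi)\rangle-\int h\,d\gamma_K\Big|\le\frac\pi2\,\langle|Y|\rangle. \tag{29}
$$

It remains to show that $\langle|Y|\rangle\le C\sqrt\tau$.

For $\beta\ge2$, apply (14) to each component of $Y$. By (21) and (24),

$$
\langle|Y|^2\rangle\le\sum_e|\sigma_e|^2\langle\psi_e(\psi_e+4)\rangle\le C\tau.
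$$

For $1\le\beta<2$, small gaps require a truncation. Write $\psi_e$ as the sum of $\min(\psi_e,1/|\sigma_e|)$ and a remainder. Let $Y=Y'+Y''$ be the corresponding decomposition into centred parts. Using (14) for $Y'$ and the triangle inequality for $Y''$, we find

$$
\langle|Y'|^2\rangle\le\sum_e|\sigma_e|^2\big\langle\psi_e(\psi_e+4)\,1_{|\sigma_e|\psi_e\le1}\big\rangle,\qquad
\langle|Y''|\rangle\le C\sum_e|\sigma_e|\big\langle\psi_e\,1_{|\sigma_e|\psi_e>1}\big\rangle.
$$

Both right sides are at most $C\sum_e|\sigma_e|^{7/4}\langle\psi_e^{7/4}+\psi_e\rangle$. By (21) and (24), this is at most $C\tau$. Part (a) is proved.

## 8 Dependence for Bounded $\beta$

We first relate $\Delta$ to products of the true marginals. Divide the amplitudes into $M$ blocks, and let $\mu'$ be the product of the laws of the blocks. Then

$$
d_{\rm TV}(\mu_K,\mu')\le(M+1)\Delta,\qquad 1-\tilde\Delta\ge\frac{(1-\Delta)^3}{32}. \tag{30}
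$$

The first inequality follows by replacing the factors of a product law one block at a time.

For the second, let $\pi=\pi_1\otimes\pi_2$ be a product over the even and odd blocks. Let $\lambda=\min(\mu_K,\pi)$, which has mass $\alpha=1-d_{\rm TV}(\mu_K,\pi)$. Its marginals have the form $h_1\pi_1$ and $h_2\pi_2$, and they lie below those of $\mu_K$. The restriction $\lambda'$ of $\lambda$ to $\{h_1,h_2\ge\alpha/4\}$ has mass at least $\alpha/2$. The measure $(\alpha/4)^2\lambda'$ lies below both $\mu_K$ and $\tilde\mu_K$, which proves the inequality.

In the rest of this section $\beta\le B$, and constants may depend on $B$.

Suppose first that $\tau$ is bounded below, so that $K\ge cN^{1/3}$. We shall find a combination of soft modes which inherits the tail of the largest eigenvalue. Since $\Delta$ is non-decreasing in $K$, we may take $K=4L$ with $L=\lfloor\epsilon N^{1/3}\rfloor$ and $\epsilon$ small and fixed. Constants in this argument may also depend on $\epsilon$. Write $z_i=\sqrt{2N}\cos\theta_i$ and set

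$$
f_i=N^{1/6}\left(\frac{\sin L\theta_i}{L\sin\theta_i}\right)^4.
$$

This is a non-negative polynomial in $z_i$ of degree less than $K$. By (6), $\sin\theta_i\asymp(\hat\imath/N)^{1/3}$. Hence $f_i\le CN^{1/6}\hat\imath^{\,-4/3}$. For small $\epsilon$ we also have $f_1\ge N^{1/6}/2$ and $K\le y_i/4$ for all $i$. It follows from (27) that

$$
X\equiv f\cdot(x-\langle x\rangle)=\sum_{k\le K}a_k\xi_k,\qquad a_k^2\le CkN^{-2/3}\le C/K.
$$

Divide the modes into a fixed number $M$ of nearly equal blocks. Each block contributes to $X$ a centred log-concave variable, of variance at most $C/M$ by (23). By (13), its Laplace transform is at most $\exp(Ct^2/M)$ for $|t|\le c\sqrt M$. When the blocks are independent, we therefore have

$$
\mu'(X\ge s)\le\exp(-cs^2),\qquad\text{provided } s\ge1 \text{ and } M\ge Cs^2. \tag{31}
$$

The true tail is heavier. Each factor $(x_i-x_j)_+^\beta$ of (1) is totally positive of order two, so increasing events are positively correlated [23]. A centred log-concave variable is non-negative with probability greater than $1/3$ [24]. Since all $f_i\ge0$,

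$$
\Pr(X\ge s)\ge\tfrac13\Pr\big(f_1(x_1-\langle x_1\rangle)\ge s\big).
$$

The upper tail bounds of Ledoux and Rider [25, Theorem 1 and (1.4)] give $\langle x_1\rangle\le\sqrt{2N}+CN^{-1/6}$. Their Theorem 4 states that, for $\beta\ge1$ and $0<t\le1$,

$$
\Pr\big(x_1\ge\sqrt{2N}(1+t)\big)\ge C^{-\beta}\exp(-C\beta Nt^{3/2}).
$$

Consequently, for fixed $s\ge1$ and large $N$,

$$
\Pr(X\ge s)\ge c\exp(-Cs^{3/2}). \tag{32}
$$

Fix $s$ so large that the bound in (32) exceeds that in (31), and then fix $M$. By (30), $\liminf\Delta>0$. This proves (b) for bounded $\beta$.

Suppose next that $\tau\to\infty$, so that $\nu\to\infty$. The reflection $x_i^*=-x_{N+1-i}$ preserves the ensemble, and $\phi_k^*=(-1)^k\phi_k$. If $x'$ is an independent copy of $x$, the vector

$$
\tilde x=\tfrac12(x+x^*)+\tfrac12(x'-x'^*) \tag{33}
$$

takes its even modes from $x$ and its odd modes from $x'$. Its first $K$ amplitudes thus have the law $\tilde\mu_K$. We show that its components are out of order, and that these amplitudes reveal it.

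Fix $J$, and consider $j\le J$ and large $N$. The normalised gaps of $\tilde x$ are

$$
\tilde r_j=\tfrac12\big(r_j+r_{N-j}+r'_j-r'_{N-j}\big).
$$

By (21), there is a constant $R>1$ such that $r_j$ and $r_{N-j}$ both lie in $[1/R,R]$ with probability at least $1/2$.

Shrink one gap $g$ about its midpoint $m$ by a factor $\epsilon<1$. This map has Jacobian $\epsilon$ and leaves the mirror gap unchanged. It multiplies the density by at least $\epsilon^\beta$, because the factors $((x_i-m)^2-g^2/4)^\beta$ and $\exp(-\beta g^2/4)$ only increase. Take $\epsilon=1/(6R^2)$, and use this map twice for $x$ and once for $x'$. With probability at least $\epsilon^{3B+3}/4$, we then have

$$
r_j,\ r_{N-j},\ r'_j\le\frac1{6R},\qquad r'_{N-j}\ge\frac1R,
$$

and hence $\tilde r_j\le-1/(4R)$.

Let $T=J^{-1}\sum_{j\le J}\max(-r_j,0)$. Then $T(x)=0$, whereas $\langle T(\tilde x)\rangle\ge c_0$ for a constant $c_0>0$ independent of $J$. Applying (14) separately in $x$ and $x'$ gives ${\rm Var}\,T(\tilde x)\le C/J$.

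Define $T_K$ in the same way, after dropping the terms $k>K$ from the expansion

$$
r_j=\langle r_j\rangle+\sum_k\frac{\phi_k(j)-\phi_k(j+1)}{d_j\sqrt{\beta k}}\ \xi_k.
$$

By (23) and the orthonormality of the modes, the omitted part has variance at most $C/(Kd_j^2)\le C(J/\nu)^{2/3}$, both for $x$ and for $\tilde x$. This tends to zero. The event $T_K\ge c_0/2$ therefore has probability $o(1)$ under $\mu_K$, and at least $1-C/J-o(1)$ under $\tilde\mu_K$. Since $J$ is arbitrary, $\tilde\Delta\to1$. By (30), $\Delta\to1$ as well. This proves (c) for bounded $\beta$.

## 9 Dependence for Large $\beta$

At low temperature we must add up many small departures from the Gaussian law. We shall show that there are absolute constants $B$, $\nu_0$, and $C$ such that

$$
\tilde\Delta\ge\frac{\tau}{\tau+C}\qquad\text{for }\beta\ge B,\ \nu\ge\nu_0. \tag{34}
$$

We begin with third moments. Put

$$
\kappa(v)=\sum_e v[e]^3,\qquad \eta(v)=\sum_e v[e]^2\langle\psi_e\rangle.
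$$

For $\beta\ge10$ and $\|v\|_A\le C$, we claim that

$$
\langle X_v^3\rangle=\frac{2\kappa(v)}{\sqrt\beta}+O\Big(\eta(v)+\frac1\beta\Big). \tag{35}
$$

Drop the subscript $v$, and apply (12) successively to $F=X^2$, $XY$, and $\partial Y$. Since $\langle X\rangle=\langle Y\rangle=0$, the result is

$$
\langle X^3\rangle=\langle\partial^2Y\rangle+\langle Y\partial Y\rangle+\langle XY^2\rangle.
$$

Here

$$
\partial Y=\sum_e v[e]^2(1-r_e^{-2}),\qquad \partial^2Y=\frac2{\sqrt\beta}\sum_e v[e]^3r_e^{-3}.
$$

By (21) and the Cauchy–Schwarz inequality, $\|\partial Y\|_2\le C\sqrt\eta$, and $\langle\partial^2Y\rangle$ differs from $2\kappa/\sqrt\beta$ by at most $C\sqrt{\eta/\beta}$.

To bound $Y$, let $Z=\sum_e v[e]^2\psi_e(\psi_e+4)$, so that $\|Z\|_2\le C\eta$ by (21). Inequality (14) gives $\langle Y^2\rangle\le\langle Z\rangle$ and ${\rm Var}(Y^2)\le4\langle Y^2Z\rangle$. Hence $\|Y\|_4^4\le C\eta^2+C\eta\|Y\|_4^2$, and $\|Y\|_4^2\le C\eta$. Together with (23), these bounds prove (35).

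We next construct many directions in which $\kappa$ is of order one. Let $n=\lfloor\epsilon\nu\rfloor$, where $\epsilon\le1/10$ is a small absolute constant. Since $\nu\le N$, we have $2n\le N/5$. Let $\mathcal J$ be the set of $j$ with $n<j\le2n$ and $d_{j+1}\ge\frac34d_j$. In this range the $d_j$ decrease, but only by a bounded factor in total. Thus only boundedly many indices are excluded, and $|\mathcal J|\ge n/2$ when $\nu_0$ is large.

For $j\in\mathcal J$, let $u_j$ have components $d_j$ at $j$, $-d_j$ at $j+1$, and zero elsewhere. The bond $(j,j+1)$ contributes $8$ to $\kappa(u_j)$. For any other index $i$, let $\ell_id_j$ be the distance from $z_i$ to the nearer of $z_j$ and $z_{j+1}$, so that $\ell_i\ge3/4$. The two bonds joining $i$ to $j$ and $j+1$ contribute

$$
\frac1{(\ell_i+1)^3}-\frac1{\ell_i^3}=-(3t_i^2+t_i^3),\qquad t_i=\frac1{\ell_i(\ell_i+1)}\le\frac{16}{21}.
$$

The drift (20) vanishes at $x=z$, which gives $\sum_i t_i=2-d_j^2\le2$. Therefore

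$$
\kappa(u_j)\ge8-2\left(3\cdot\tfrac{16}{21}+\left(\tfrac{16}{21}\right)^2\right)>2.
$$

The mirror image $u_j^*$ has the same value of $\kappa$. Only four bonds feel both $u_j$ and $u_j^*$, and these have lengths of order $\sqrt N$. Hence $\kappa(u_j+u_j^*)=2\kappa(u_j)+O(N^{-2})$.

Let $v_j$ be the projection of $u_j$ on the first $K$ modes. Since $A$ is diagonally dominant, it is at most twice its diagonal as a quadratic form, and its $i$-th column has length at most $2A_{ii}$. By (6), for all real numbers $a_j$,

$$
\Big\|\sum_j a_jv_j\Big\|_A^2\le\Big\|\sum_j a_ju_j\Big\|_A^2\le C\sum_j a_j^2, \tag{36}
$$

and

$$
\|u_j-v_j\|_A^2\le\frac{|Au_j|^2}K\le\frac{Cy_j}K\le C\epsilon^{2/3}.
$$

By (8), $\kappa$ is Lipschitz in $\|\cdot\|_A$ on bounded sets, uniformly in $N$. We can thus fix $\epsilon$, and then $\nu_0$, so that

$$
4\kappa(v_j)+4\kappa(v_j^*)-\kappa(v_j+v_j^*)\ge10\qquad(j\in\mathcal J). \tag{37}
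$$

By duality, (36) also gives $\sum_j v_j[e]^2\le C|\sigma_e|^2$. It follows from (24) that $\sum_j\eta(v_j)\le Cn/\beta$. The same bound holds for $v_j^*$ and for $v_j+v_j^*$.

Write $X_j=X_{v_j}$ and $X_j^*=X_{v_j^*}$, and consider the following function of the first $K$ amplitudes:

$$
T=\sum_{j\in\mathcal J}\big[4X_j^3+4X_j^{*3}-(X_j+X_j^*)^3\big]
=3\sum_{j\in\mathcal J}(X_j-X_j^*)^2(X_j+X_j^*).
$$

The difference $X_j-X_j^*$ contains only odd modes, and the sum only even modes. Hence $T$ has mean zero under $\tilde\mu_K$. Under $\mu_K$, equations (35) and (37) give

$$
\langle T\rangle\ge\frac{10n}{\sqrt\beta}-\frac{Cn}\beta\ge\frac n{\sqrt\beta},
$$

once $B$ is large enough.

By (36), $|\nabla_\xi T|^2\le C\sum_j(X_j^4+X_j^{*4})$. By (13) and (23), this has mean at most $Cn$ under either law. Inequality (22) then gives ${\rm Var}\,T\le Cn$ under both laws. For $\tilde\mu_K$, it is applied separately to $x$ and $x'$ in (33).

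Couple the two laws so that they disagree with probability $\tilde\Delta$, and call the two values of the statistic $T$ and $\tilde T$. The Cauchy–Schwarz inequality gives

$$
\langle T\rangle^2=\langle T-\tilde T\rangle^2\le\tilde\Delta\,\langle(T-\tilde T)^2\rangle\le\tilde\Delta\,\big(\langle T\rangle^2+Cn\big).
$$

Since $\langle T\rangle^2/n\ge n/\beta\ge c\tau$, this proves (34).

We can now complete the proof of the theorem. Every sequence of parameters has a subsequence on which $\beta$ is bounded or tends to infinity. The first case was treated in section 8. In the second, a lower bound on $\tau$ forces $\nu\to\infty$, so (34) applies. Part (b) then follows from $\tilde\Delta\le3\Delta$, and part (c) from the second inequality in (30).

## 10 Discussion and Conclusions

For $\beta\ge1$, the factorisation found in the harmonic approximation holds asymptotically for the exact ensemble, in total variation, for the first $o((\beta^2N)^{1/3})$ modes and no further. In this range, every event defined by the centred amplitudes has asymptotically the probability which the harmonic approximation assigns to it. This supports the use of the soft modes as independent variables proposed in [2]. In the classical ensembles, however, the range contains a vanishing fraction of all the modes.

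The proofs suggest a simple reading of the threshold. By (6), the stiffness of the $i$-th eigenvalue from the edge is of order $N^{1/3}i^{2/3}$. The first $K$ modes therefore resolve about $\nu$ individual gaps at each edge. At low temperature these gaps have skewness of order $\beta^{-1/2}$ on average, and the squares add up to $\tau=\nu/\beta$. The even and odd modes record the sum and the difference of the fluctuations at the two edges. As in the Kac–Bernstein characterisation of the Gaussian law, a departure from Gaussian behaviour then appears as dependence between sum and difference.

We have not treated $\beta<1$, and we do not claim that the power of $\tau$ in (5) is optimal. We have also left open whether $\Delta$ has a limit when $\beta$ and $\tau$ are held fixed. Since all our tests for dependence are built at the edges, it would be interesting to find the corresponding threshold for the circular ensembles, which have none.

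## References

[1] F. J. Dyson, Statistical theory of the energy levels of complex systems. I, J. Math. Phys. **3**, 140 (1962).

[2] A. Andersen, A. D. Jackson, and H. J. Pedersen, Rigidity and normal modes in random matrix spectra, arXiv:nucl-th/9812037 (1998).

[3] S. Ahmed, M. Bruschi, F. Calogero, M. A. Olshanetsky, and A. M. Perelomov, Properties of the zeros of the classical polynomials and of the Bessel functions, Nuovo Cimento B **49**, 173 (1979).

[4] R. Fossion, G. Torres Vargas, and J. C. López Vieyra, Random matrix spectra as a time series, arXiv:1311.5553 (2013).

[5] I. Dumitriu and A. Edelman, Eigenvalues of Hermite and Laguerre ensembles: large beta asymptotics, Ann. Inst. H. Poincaré Probab. Statist. **41**, 1083 (2005).

[6] S. Andraus, K. Hermann, and M. Voit, Limit theorems and soft edge of freezing random matrix models via dual orthogonal polynomials, J. Math. Phys. **62**, 083303 (2021).

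[7] V. Gorin and V. Kleptsyn, Universal objects of the infinite beta random matrix theory, J. Eur. Math. Soc. **26** (2024).

[8] F. Nakano, K. D. Trinh, and Z. Wang, Beta ensembles in the freezing regime and finite free convolutions, arXiv:2603.01356 (2026).

[9] K. Johansson, On fluctuations of eigenvalues of random Hermitian matrices, Duke Math. J. **91**, 151 (1998).

[10] G. Lambert, M. Ledoux, and C. Webb, Quantitative normal approximation of linear statistics of $\beta$-ensembles, Ann. Probab. **47**, 2619 (2019).

[11] J. Angst, R. Herry, D. Malicet, and G. Poly, Sharp total variation rates of convergence for fluctuations of linear statistics of $\beta$-ensembles, arXiv:2403.17211 (2024).

[12] K. Johansson and G. Lambert, Multivariate normal approximation for traces of random unitary matrices, Ann. Probab. **49**, 2961 (2021).

[13] G. Szegő, Orthogonal Polynomials, 4th edition, American Mathematical Society (1975), chapters VI and VIII.

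[14] A. Carbery and J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$, Math. Res. Lett. **8**, 233 (2001).

[15] H. J. Brascamp and E. H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, J. Funct. Anal. **22**, 366 (1976).

[16] I. Dumitriu and A. Edelman, Matrix models for beta ensembles, J. Math. Phys. **43**, 5830 (2002).

[17] D. A. Timushev, A. N. Tikhomirov, and A. A. Kholopov, Rate of convergence to the semicircle law for the Gaussian orthogonal ensemble, Theory Probab. Appl. **52**, 171 (2008).

[18] A. Soshnikov, Universality at the edge of the spectrum in Wigner random matrices, Comm. Math. Phys. **207**, 697 (1999).

[19] S. G. G. Johnston, Log-concavity and concentration bounds for $\beta$-ensemble gaps, arXiv:2601.04869 (2026), and references therein.

[20] L.-C. Tsai, Infinite dimensional stochastic differential equations for Dyson's model, Probab. Theory Related Fields **166**, 801 (2016).

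[21] G. W. Anderson, A. Guionnet, and O. Zeitouni, An Introduction to Random Matrices, Cambridge University Press (2010), section 4.3.

[22] W. Whitt, Uniform conditional variability ordering of probability distributions, J. Appl. Probab. **22**, 619 (1985).

[23] S. Karlin and Y. Rinott, Classes of orderings of measures and related correlation inequalities. I, J. Multivariate Anal. **10**, 467 (1980).

[24] L. Lovász and S. Vempala, The geometry of logconcave functions and sampling algorithms, Random Structures Algorithms **30**, 307 (2007), Lemma 5.4.

[25] M. Ledoux and B. Rider, Small deviations for beta ensembles, Electron. J. Probab. **15**, 1319 (2010); arXiv:0912.5040.
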